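# ON SMOOTH MERIT FUNCTIONS GENERATED BY THE GENERALIZED FISCHER-BURMEISTER FUNCTION OVER SECOND-ORDER AND SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared norm of the generalized Fischer-Burmeister (FB) function $\phi_p$ over the second-order cone is known to be smooth for $p\in(1,4)$. For every $p>1$ and every symmetric cone, we determine all functions $g\ge0$, vanishing only at $0$, for which the merit function $\operatorname{tr}g(\phi_p)$ is smooth. Over a nonpolyhedral product of second-order cones, $\operatorname{tr}|\phi_p|^r$ $(r>1)$ is smooth iff $p<2r$, has a locally Lipschitz gradient iff $2\le p\le r$, and is twice continuously differentiable iff $2\le p<r$. If the cone has an irreducible factor of rank at least three, a second threshold appears: this function is smooth iff $p<\min\{2r,6\}$, and for $p\ge6$ no merit function that depends only on $\phi_p$ is smooth.

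*2020 Mathematics Subject Classification.* 90C33, 17C20.

*Key words and phrases.* Second-order cones, symmetric cones, complementarity problem, generalized FB function, merit function.

## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$, and let $F,G:\mathbb V\to\mathbb V$ be smooth (continuously differentiable). The symmetric cone complementarity problem asks for a $\zeta\in\mathbb V$ with

$$F(\zeta)\in\mathcal K,\quad G(\zeta)\in\mathcal K,\quad\langle F(\zeta),G(\zeta)\rangle=0.\tag{1}$$

The algebra $\mathbb V$ is a direct sum of simple ideals, and we write $\varrho$ for the largest of their ranks. Thus $\varrho=1$ for the nonnegative orthant, $\varrho=2$ for a nonpolyhedral product of second-order cones (SOCs), and $\varrho=k$ for the cone of positive semidefinite $k\times k$ matrices.

A merit function associated with $\mathcal K$ is a function $\psi:\mathbb V\times\mathbb V\to\mathbb R_+$ that vanishes exactly when $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. It turns (1) into the minimization of $\psi(F(\zeta),G(\zeta))$, for which one wants $\psi$ to be smooth. We study merit functions built from the generalized FB function

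$$\phi_p(x,y):=\sqrt[p]{|x|^p+|y|^p}-(x+y),\qquad p>1.\tag{2}$$

The usual choice is $\psi_p=\frac12\|\phi_p\|^2$. Over the orthant it is smooth for all $p>1$ [4]. For $p=2$ it is smooth with a Lipschitz gradient over the semidefinite cone [14, 16], the SOC [5, 6], and every symmetric cone [12]. The work closest to ours is that of Pan, Kum, Lim and Chen [13], who proved that $\psi_p$ is smooth over the SOC for $p\in(1,4)$ and left $p\ge4$ open. Smooth SOC complementarity functions with an integer parameter were later found in [11], but they replace $\phi_p$ by other functions.

We keep $\phi_p$ and ask for which $p$ it generates a smooth merit function at all. A power of $\psi_p$ cannot help, since it has the same regularity as $\psi_p$ wherever $\psi_p>0$. We therefore consider

$$\psi_p^g(x,y):=\operatorname{tr}g(\phi_p(x,y)),\qquad\psi_{p,r}(x,y):=\frac1r\operatorname{tr}|\phi_p(x,y)|^r\quad(r>1),\tag{3}$$

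so that $\psi_{p,2}=\psi_p$. Call $g:\mathbb R\to\mathbb R_+$ a *gauge* if it vanishes exactly at $0$. Every gauge gives a merit function $\psi_p^g$.

Our main result, Theorem 5.1, characterizes the gauges for which $\psi_p^g$ is smooth. For the family $\psi_{p,r}$ with $p,r>1$, we obtain the following necessary and sufficient conditions.

| Property of $\psi_{p,r}$ | $\varrho=2$ | $\varrho\ge3$ |
|---|---|---|
| differentiable everywhere | $p<2r$ | $p<2r$ |
| smooth | $p<2r$ | $p<\min\{2r,6\}$ |
| locally Lipschitz gradient | $2\le p\le r$ | $2\le p\le\min\{r,3\}$ |

The smoothness theorem of [13] is the sufficiency part of the second row for $r=\varrho=2$. Over SOCs the choice $r=p$ now gives a smooth merit function for every $p>1$.

For $\varrho\ge3$ the bound $6$ is intrinsic to $\phi_p$. If $p\ge6$, there is no function $\theta:\mathbb V\to\mathbb R$, spectral or not, for which $\theta\circ\phi_p$ is a smooth merit function (Proposition 5.1). For $p,r\ge2$ and $\varrho\ge2$, we also find the best local Hölder exponent of $\nabla\psi_{p,r}$ throughout the smooth range.

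Throughout, $n$ is the rank of $\mathbb V$, $e$ is its unit, and $\langle a,b\rangle=\operatorname{tr}(a\circ b)$. On an SOC this is a constant multiple of the usual inner product. We write $a\preceq b$ for $b-a\in\mathcal K$, $\|a\|_\infty$ for the largest absolute eigenvalue of $a$, and $\mathbb S^k$ for the real symmetric $k\times k$ matrices. The notation $X\lesssim Y$ means $X\le CY$, where $C$ may depend on $\mathbb V$, on the fixed exponents and functions, and on a bounded set in which $(x,y)$ ranges. We put

$$\kappa:=\max\{p/2-1,\,0\}.$$

## 2. Preliminaries

The basic facts that follow can be found in [7]. Each $a\in\mathbb V$ has a spectral factorization $a=\sum_i\lambda_ic_i$ in a Jordan frame $c_1,\dots,c_n$. The Löwner function associated with a scalar function $f$ is $f(a)=\sum_if(\lambda_i)c_i$, and we set $|a|^0=e$.

The frame gives the orthogonal Peirce decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$ with $\mathbb V_{ii}=\mathbb Rc_i$. The components of $h$ are denoted by $h_{ij}=h_{ji}$. The operators $L_ah=a\circ h$ and $P_a=2L_a^2-L_{a^2}$ act on $\mathbb V_{ij}$ as $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$, and $P_a\mathcal K\subseteq\mathcal K$. Moreover,

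$$v^2=\tfrac12\|v\|^2(c_i+c_j)\quad(v\in\mathbb V_{ij}),\qquad\langle h^2,c_i\rangle=\langle h,c_i\rangle^2+\tfrac12\sum_{j\ne i}\|h_{ij}\|^2.\tag{4}$$

By the classification of simple algebras, if $\varrho\ge k$ then $\mathbb V$ contains $\mathbb S^k$ as a subalgebra with the same trace. The function $\phi_p$ of $\mathbb V$ restricts to that of $\mathbb S^k$.

We use two elementary inequalities, in which $c$ is a primitive idempotent:

$$(a_1+\dots+a_l)^2\preceq l\,(a_1^2+\dots+a_l^2),\tag{5}$$

$$\langle|a|^s,c\rangle\le\langle|a|^t,c\rangle^{s/t}\qquad(0<s\le t).\tag{6}$$

The two sides of (5) differ by a sum of squares. Inequality (6) is Jensen's inequality, because the numbers $\langle c_i,c\rangle$ are nonnegative and sum to $1$.

**Lemma 2.1.** *For $a\in\mathbb V$, $b\in\mathcal K$ and any Jordan frame,*

$$\|a_{ij}\|\le\langle|a|,c_i+c_j\rangle,\qquad|\langle a,b\rangle|\le n\sum_i\langle|a|,c_i\rangle\langle b,c_i\rangle.$$

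*Proof.* Let $i\ne j$ and let $v\in\mathbb V_{ij}$ be a unit vector. If $s^2+t^2=1$, then $s^2c_i+t^2c_j+\sqrt2\,st\,v$ is an idempotent by (4), so its inner product with $b$ is nonnegative. Hence
$$\|b_{ij}\|^2\le2\langle b,c_i\rangle\langle b,c_j\rangle.$$
Applied to the positive and negative parts of $a$, this gives the first inequality, whose case $i=j$ is clear. Applied to $|a|$ and $b$, it bounds $\langle|a|_{ij},b_{ij}\rangle$ by the sum of the $i$th and $j$th terms of the sum in the lemma. Since $|\langle a,b\rangle|\le\langle|a|,b\rangle$, the second inequality follows. □

In the next lemma, square brackets after $f$ denote divided differences.

**Lemma 2.2.** *Let $f$ be $C^1$ on an open interval $J$, and let $a=\sum_i\lambda_ic_i$ range over the elements with eigenvalues in $J$.*

**(a)** *The maps $a\mapsto f(a)$ and $a\mapsto\operatorname{tr}f(a)$ are $C^1$, with $Df(a)h=\sum_{i\le j}f[\lambda_i,\lambda_j]h_{ij}$ and $\nabla\operatorname{tr}f(a)=f'(a)$.*

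**(b)** *If $|f'(t)|\le|t|^s$ on $J$ for some $s\ge0$, then*
$$|\langle Df(a)h,h\rangle|\le2\langle|a|^s,h^2\rangle,\qquad\|Df(a)h\|^2\le2\langle|a|^{2s},h^2\rangle.$$

**(c)** *If $f$ is $C^2$, then so is $a\mapsto f(a)$.*

**(d)** *If $f(t)=t^{1/p}$ and $J=(0,\infty)$, then $N:=-D^2f(a)[h,h]\in\mathcal K$ and*
$$\langle N,c_i\rangle\lesssim\sum_k\frac{\lambda_i^{1/p-1}\|h_{ik}\|^2}{\max\{\lambda_i,\lambda_k\}}.$$

*Proof.* Part (a) is known [2, 10, 15]. Part (b) follows from $|f[\lambda_i,\lambda_j]|\le\max\{|\lambda_i|,|\lambda_j|\}^s$ and $\langle|a|^s,h^2\rangle=\frac12\sum_{i\le j}(|\lambda_i|^s+|\lambda_j|^s)\|h_{ij}\|^2$.

The second derivative of $a\mapsto a^{-1}$ in the direction $h$ is $2P_{a^{-1}}P_ha^{-1}$. For a polynomial $f$, Cauchy's integral formula therefore gives the Jordan form of the Daleckii-Krein formula (cf. [3]):
$$D^2f(a)[h,h]=2\sum_{i,j,k}f[\lambda_i,\lambda_j,\lambda_k]\,(L_{c_i}L_{c_j}+L_{c_j}L_{c_i}-L_{c_i\circ c_j})P_hc_k.$$
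So $\|D^2f(a)\|\le C\max|f''|$, where $C$ depends only on $\mathbb V$ and the maximum is over the interval spanned by the $\lambda_i$. Approximating a $C^2$ function by polynomials in the $C^2$ norm on compact intervals proves (c).

For (d), use $t^{1/p}=\gamma\int_0^\infty(s^{-1}-(t+s)^{-1})s^{1/p}\,ds$, where $\gamma>0$. With $b_s=(a+se)^{-1}$ we get $N=2\gamma\int_0^\infty P_{b_s}P_hb_s\,s^{1/p}\,ds\in\mathcal K$ and
$$\langle N,c_i\rangle=2\gamma\sum_k\langle c_i,P_hc_k\rangle\int_0^\infty\frac{s^{1/p}\,ds}{(\lambda_i+s)^2(\lambda_k+s)}.$$
Here $\langle c_i,P_hc_k\rangle$ equals $\frac12\|h_{ik}\|^2$ for $i\ne k$ and $\|h_{ii}\|^2$ for $i=k$. Bounding $(\lambda_k+s)^{-1}$ once by $\lambda_k^{-1}$ and once by $s^{-1}$ gives the estimate. □

Let $\Omega:=\{(x,y):|x|^p+|y|^p\in\operatorname{int}\mathcal K\}$. By Lemma 2.2, $\phi_p$ is $C^1$ on $\Omega$, and it is $C^2$ there if $p\ge2$.

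**Lemma 2.3.** *Let $\Phi$ be a continuous map from $\mathbb V\times\mathbb V$ to a Euclidean space, and let $\Phi$ be $C^1$ on $\Omega$. If $\|D\Phi\|\le L$ on the intersection of $\Omega$ with an open ball, then $\Phi$ is $L$-Lipschitz on that ball. If $D\Phi$ extends continuously to $\mathbb V\times\mathbb V$, then $\Phi$ is $C^1$.*

*Proof.* For a primitive idempotent $c$, we have $\langle|x|^p,c\rangle=0$ iff $\langle x^2,c\rangle=0$. So the complement of $\Omega$ is the zero set of the nonzero polynomial $\det(x^2+y^2)$. Thus $\Omega$ is dense, and a segment with an endpoint in $\Omega$ has only finitely many points outside $\Omega$. On such a segment the increment of $\Phi$ is the integral of its derivative. Both assertions follow by letting the endpoint tend to an arbitrary point. □

The last lemma of this section shows that every gauge gives a merit function. It is known for the SOC [13] and for integer $p$ [17].

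**Lemma 2.4.** *For $p>1$, $\phi_p(x,y)=0$ iff $x,y\in\mathcal K$ and $\langle x,y\rangle=0$.*

*Proof.* Two orthogonal elements of $\mathcal K$ share a Jordan frame [9, Proposition 6]. This reduces "$\Leftarrow$" to the scalar case.

For "$\Rightarrow$", recall that $0\preceq a\preceq b$ implies $a^s\preceq b^s$ for $0<s\le1$ [10]. Put $z=\sqrt[p]{|x|^p+|y|^p}=x+y$. Then $x=z-y\succeq|y|-y\succeq0$, and likewise $y\succeq0$. The elements $a=z^{p-1}-x^{p-1}$ and $b=z^{p-1}-y^{p-1}$ lie in $\mathcal K$, and
$$\langle a,x\rangle+\langle b,y\rangle=\operatorname{tr}(z^p-x^p-y^p)=0.$$
So $a$ and $x$ are orthogonal and share a frame. In that frame $z=(a+x^{p-1})^{1/(p-1)}$ is diagonal, and its coefficient equals that of $x$ wherever the latter is positive. Hence $\langle x,y\rangle=\langle x,z-x\rangle=0$. □

## 3. Differentiability of $\psi_p^g$

From now on, for $x,y\in\mathbb V$ and $0\le\mu\le1$, we write

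$$w=|x|^p+|y|^p+\mu^pe,\qquad z=\sqrt[p]{w}=\sum_iz_ic_i,\qquad\phi=z-x-y,\tag{7}$$

where $z_1\ge\dots\ge z_n\ge0$. We take $\mu=0$ except in Case 2 of the proof of Proposition 6.1. Peirce components refer to the frame of $z$, and $m_{ij}:=\max\{z_i,z_j\}$. The self-adjoint operator $D_x$ is the derivative of $a\mapsto|a|^p$ at $x$.

The first lemma estimates $\phi$ and $D_x$ on the part of $\mathbb V$ where $z$ is small.

**Lemma 3.1.** *Let $p>1$ and let $(x,y)$ range over a bounded set. The following hold uniformly in $\mu$.*

**(a)** *We have $\|x\|_\infty,\|y\|_\infty\le z_1$, $\|\phi\|_\infty\le3z_1$, and $\langle\phi^2,c_i\rangle\lesssim z_i^{\min\{p,2\}}$. If $p\ge2$, then $\langle|\phi|^s,c_i\rangle\lesssim z_i^s$ for $0\le s\le2$.*

**(b)** *For $v\in\mathbb V_{ij}$, we have $\|D_xv\|+\|D_yv\|\lesssim z_1^\kappa m_{ij}^{p-1-\kappa}\|v\|$.*

*Proof.* Since $|x|^p\preceq w$, we have $\|x\|_\infty\le z_1$ and $\langle|x|^p,c_i\rangle\le z_i^p$. With (6), this yields
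$$\langle|x|^s,c_i\rangle\le z_i^s\quad(0<s\le p),\qquad\langle|x|^s,c_i\rangle\le z_1^{s-p}z_i^p\quad(s\ge p),\tag{8}$$
and the same holds for $y$. Part (a) follows from (8) with $s=2$, from $\phi^2\preceq3(z^2+x^2+y^2)$, and from (6). By Lemma 2.2(b) and (4),
$$\|D_xv\|^2\le p^2\|v\|^2\langle|x|^{2p-2},c_i+c_j\rangle.$$
So (b) follows from (8) with $s=2p-2$. □

Necessary conditions will come from pairs of rotated $2\times2$ matrices, a familiar device for power means [1]. Suppose $\varrho\ge2$, let $R_t$ be the plane rotation by the angle $t$, and take $x=R_t\operatorname{diag}(1,s)R_t^T$ and $y=R_{-t}\operatorname{diag}(1,s)R_{-t}^T$ in $\mathbb S^2$. The off-diagonal entries cancel in both $w$ and $x+y$. Hence, for a gauge $g$,

$$\begin{aligned}\psi_p^g(x,y)&=g(\alpha)+g(\beta),\\ \alpha(s,t)&=[2(\cos^2t+|s|^p\sin^2t)]^{1/p}-2(\cos^2t+s\sin^2t),\\ \beta(s,t)&=[2(\sin^2t+|s|^p\cos^2t)]^{1/p}-2(\sin^2t+s\cos^2t).\end{aligned}\tag{9}$$

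These functions are even in $t$, and $(x,y)$ is a $C^\infty$ function of $(s,t)$.

**Proposition 3.1.** *Let $p\ge2$ and $\varrho\ge2$, and let $g$ be a $C^1$ gauge. Then $\psi_p^g$ is differentiable everywhere iff $g(t)=o(t^{p/2})$ as $t\downarrow0$.*

*Proof.* "$\Rightarrow$". Take $s=0$ in (9). By evenness, the derivative at $t=0$ is zero. Since $g(\alpha(0,t))=g(\alpha(0,0))+O(t^2)$, we get $g(\beta(0,t))=o(t)$. As $\beta(0,t)$ is continuous and asymptotic to $(2t^2)^{1/p}$, the condition follows.

"$\Leftarrow$". Fix $(x,y)$, and let $c$ be the sum of those $c_i$ with $z_i=0$. By Lemma 3.1(a) and (4), $\phi\circ c=0$. Choose a $C^\infty$ function $\chi$ that equals $1$ near $0$ and equals $0$ near each positive eigenvalue of $w$. Let $(x',y')$ be at a small distance $\delta$ from $(x,y)$, and mark its associated quantities by primes.

The element $c'=\chi(w')$ is an idempotent with $c'=c+O(\delta)$. The sum $\langle w',c'\rangle$ of the small eigenvalues of $w'$ is a nonnegative $C^2$ function of $(x',y')$ that vanishes at $(x,y)$. It is therefore $O(\delta^2)$. Consequently $b:=P_{c'}z'\in\mathcal K$ is $O(\delta^{2/p})$. Since $b=P_{c'}b$, we have
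$$b_0:=P_cb=b+O(\delta\|b\|)=b+o(\delta).$$

The element $z'-b$ is the Löwner function of $w'$ associated with $t^{1/p}(1-\chi(t))$, extended by zero to $t<0$. So $h:=\phi'-b-\phi$ is a $C^1$ function of $(x',y')$ that vanishes at $(x,y)$. As $\operatorname{tr}g$ is $C^1$ and $\phi'=\phi+b_0+h+o(\delta)$,
$$\psi_p^g(x',y')=\operatorname{tr}g(\phi+b_0)+\langle g'(\phi),h\rangle+o(\delta).$$
The elements $\phi$ and $b_0$ lie in the orthogonal subalgebras $\ker L_c$ and $\ker(L_c-I)$. Hence $\operatorname{tr}g(\phi+b_0)=\operatorname{tr}g(\phi)+\operatorname{tr}g(b_0)$. The eigenvalues of $b_0$ are nonnegative and $O(\delta^{2/p})$, so $\operatorname{tr}g(b_0)=o(\delta)$. This proves differentiability at $(x,y)$. □

## 4. Smoothness of $\psi_p^g$

Lemma 3.1(a) gives no decay of $\langle|\phi|^s,c_i\rangle$ beyond $z_i^2$. In rank two more is true, because the off-diagonal part of $\phi$ is small whenever $z_2$ varies rapidly.

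**Lemma 4.1.** *Let $\mathbb V$ be simple of rank two, let $p\ge2$, and suppose $0<z_2\le z_1/2$. Then $z_2$ is a $C^2$ function near $(x,y)$. There is a number $k=k(x,y)$ with $1\le k\le(z_1/z_2)^\kappa$ such that, for each fixed $s\ge0$,*

$$\|\nabla z_2\|\lesssim k,\qquad\|\nabla^2z_2\|\lesssim\frac{k^2}{z_2},\qquad\langle|\phi|^s,c_2\rangle\lesssim z_2^s+z_1^{s-2}\frac{z_2^2}{k^2}.\tag{10}$$

*Proof.* By homogeneity we may assume $z_1=1$. Near the compact set $\{z_1=1,\ z_2\le\frac12\}$ the eigenvalues of $w$ are distinct. So $z_1,c_1,c_2$ are $C^2$ functions of $(x,y)$ there, with bounded derivatives. Put
$$\varepsilon=z_2,\qquad b=\max\{\varepsilon,\min\{\|x\|_\infty,\|y\|_\infty\}\},\qquad k=(b/\varepsilon)^\kappa.$$
Then $\varepsilon\le b\le1$ and $b^{p-2}=\varepsilon^{p-2}k^2$.

*Step 1. The derivatives of $z_2$.* The determinant is a quadratic form. Hence, for some bilinear form $B$,
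$$d:=\det w=|\det x|^p+|\det y|^p+B(|x|^p,|y|^p).$$
This is a nonnegative $C^2$ function whose value at $(x,y)$ is $\varepsilon^p$. By (8), each of $x$ and $y$ has an eigenvalue of modulus at most $\varepsilon$. So, for $(x',y')$ within distance $b$ of $(x,y)$, the numbers $|\det x'|$, $|\det y'|$ and $\min\{\|x'\|,\|y'\|\}$ are all $O(b)$. By homogeneity, the $j$th derivative of $|x'|^p$ is $O(\|x'\|^{p-j})$ for $j\le2$. It follows that $\|\nabla^2d\|\lesssim b^{p-2}$ on this ball.

We now use the argument behind Glaeser's inequality [8]. A step of length $\ell=\varepsilon/k\le b$ against the gradient gives
$$0\le\varepsilon^p-\ell\|\nabla d\|+C\ell^2b^{p-2},\qquad\ell^2b^{p-2}=\varepsilon^p.$$
Thus $\|\nabla d\|\lesssim\varepsilon^{p-1}k$ and $\|\nabla^2d\|\lesssim\varepsilon^{p-2}k^2$ at $(x,y)$. Differentiating $z_2=d^{1/p}/z_1$ yields the first two estimates.

*Step 2. The third estimate.* Write $x=\lambda c+\lambda'(e-c)$ with $c$ primitive and $|\lambda|=\|x\|_\infty$. Then $x_{12}=(\lambda-\lambda')c_{12}$. By (4), $\|c_{12}\|^2\le2\langle c,c_2\rangle\le2$, and by (8), $|\lambda|^p\langle c,c_2\rangle\le\varepsilon^p$. Therefore
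$$\|x_{12}\|^2\le8\varepsilon^p\max\{\varepsilon,|\lambda|\}^{2-p}\le8\varepsilon^pb^{2-p}=8\varepsilon^2/k^2.$$
The same holds for $y$, so $\|\phi_{12}\|\lesssim\varepsilon/k$.

Let $\nu=\langle\phi,c_2\rangle$, which is $O(\varepsilon)$. By (4), $\langle(\phi-\nu e)^2,c_2\rangle=\frac12\|\phi_{12}\|^2$. For $s\ge2$ the estimate now follows from $|t|^s\lesssim|\nu|^s+(t-\nu)^2$ on $[-3,3]$. For $s<2$ it follows from Lemma 3.1(a). □

For $s,t\ge0$ not both zero, let $\tau(s,t)=(s-t)/(s^p-t^p)$, with $\tau(s,s)=s^{1-p}/p$. Then

$$p^{-1}\max\{s,t\}^{1-p}\le\tau(s,t)\le\max\{s,t\}^{1-p}.\tag{11}$$

Define $T_zh:=\sum\tau(z_i,z_j)h_{ij}$, summed over the pairs $i\le j$ with $m_{ij}>0$. When $w\in\operatorname{int}\mathcal K$, this is the derivative of the $p$th root at $w$.

**Proposition 4.1.** *Let $p>1$, and let $g\in C^1(\mathbb R)$ satisfy $g'(0)=0$. If $\varrho\ge2$, assume that $g'(t)=o(|t|^\kappa)$ as $t\to0$. If $\varrho\ge3$, assume also that $p<6$. Then $\psi_p^g$ is smooth on $\mathbb V\times\mathbb V$, and*

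$$\nabla_x\psi_p^g=(D_xT_z-I)g'(\phi),\qquad\nabla_y\psi_p^g=(D_yT_z-I)g'(\phi).\tag{12}$$

*Proof.* Since $\psi_p^g$ is a sum over the simple ideals, we may assume that $\mathbb V$ is simple. Put $u=g'(\phi)$. On $\Omega$, formula (12) is the chain rule. By Lemma 2.3 and symmetry, it suffices to prove that $D_xT_zu$ is continuous everywhere.

For $\delta>0$ let $\tau_\delta=\min\{\tau,\delta^{1-p}\}$, with value $\delta^{1-p}$ at the origin, and set $T_z^\delta h=\sum_{i\le j}\tau_\delta(z_i,z_j)h_{ij}$. By (11), the symmetric function $\tau_\delta$ is continuous. On compact sets it is therefore a uniform limit of polynomials in $s+t$ and $st$. So $T_z^\delta$ is a locally uniform limit of polynomials in $L_z$ and $P_z$, and $D_xT_z^\delta u$ is continuous in $(x,y)$.

We have $\tau_\delta(z_i,z_j)=\tau(z_i,z_j)$ if $m_{ij}\ge\delta$. If $m_{ij}=0$, then $D_x$ vanishes on $\mathbb V_{ij}$ by Lemma 3.1(b). Hence
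$$\|D_x(T_z-T_z^\delta)u\|\le\sum_{0<m_{ij}<\delta}E_{ij},$$
where, by (11) and Lemmas 2.1 and 3.1(b),

$$E_{ij}:=\tau(z_i,z_j)\|D_xu_{ij}\|\lesssim(z_1/m_{ij})^\kappa\langle|u|,c_i+c_j\rangle.\tag{13}$$

It remains to show that these terms tend to $0$ with $\delta$, uniformly on bounded sets. Fix $\eta>0$. Below, $C_\eta$ denotes constants that depend on $\eta$, while the implied constants do not.

*Case 1: $m_{ij}\ge z_1/2$.* Then $\|\phi\|_\infty\le6\delta$, and $E_{ij}\lesssim\max_{|t|\le6\delta}|g'(t)|\to0$. This is the only case when $\varrho=1$.

*Case 2: $m_{ij}<z_1/2$ and $p<6$.* Here $\kappa<\min\{p,2\}$. On the relevant bounded interval, $|g'(t)|\le\eta|t|^\kappa+C_\eta t^2$. So (13) and Lemma 3.1(a) give
$$E_{ij}\lesssim\eta+C_\eta\delta^{\min\{p,2\}-\kappa}.$$

*Case 3: $m_{ij}<z_1/2$ and $p\ge6$.* Then $n=2$, $i=j=2$ and $\kappa\ge2$. The gradient of the simple eigenvalue $z_2^p$ with respect to $w$ is $c_2$, so $\tau(z_2,z_2)D_xc_2=\nabla_xz_2$. Using $|g'(t)|\le\eta|t|^\kappa+C_\eta|t|^{\kappa+2}$ and Lemma 4.1, we obtain
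$$E_{22}\lesssim k\langle|u|,c_2\rangle\lesssim k\left(\eta z_2^\kappa+C_\eta z_2^{\kappa+2}+C_\eta z_2^2/k^2\right)\lesssim\eta+C_\eta\delta^2.$$

Letting $\delta\to0$ and then $\eta\to0$ shows that $D_xT_zu$ is a locally uniform limit of continuous functions. □

For the converse we use the scalar function

$$f_a(t):=(a^p+|t|^p)^{1/p}-a-t\qquad(a>0).\tag{14}$$

Since $f_a'<0$, it is a $C^1$ diffeomorphism from $\mathbb R$ onto $(-a,\infty)$. It is a $C^2$ diffeomorphism if $p\ge2$.

**Proposition 4.2.** *Let $p>1$, and let $g$ be a gauge for which $\psi_p^g$ is smooth. Then $g\in C^1(\mathbb R)$ and $g'(0)=0$. If $\varrho\ge2$, then $g'(t)=o(|t|^\kappa)$ as $t\to0$.*

*Proof.* For a primitive idempotent $c$, we have $\psi_p^g(ac,tc)=g(f_a(t))$. As $a>0$ is arbitrary, $g$ is $C^1$, and its derivative vanishes at the minimizer $0$. This also settles the last assertion for $p\le2$.

Let $p>2$ and $\varrho\ge2$. In (9), let $(s,t)\to(0,0)$ along $\sin t=|s|^{p/2}$. Direct calculation gives
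$$\partial_t\alpha\to0,\qquad\beta=4^{1/p}|s|-2s+o(s),\qquad\partial_t\beta\sim4^{1/p}p^{-1}|s|^{-\kappa}.$$
The derivative $g'(\alpha)\partial_t\alpha+g'(\beta)\partial_t\beta$ of $\psi_p^g$ with respect to $t$ tends to $0$, by smoothness and evenness. Thus $g'(\beta)=o(|s|^\kappa)$. Since $4^{1/p}<2$, the modulus $|\beta|$ is comparable to $|s|$, and $\beta$ takes all sufficiently small values of both signs along the curve. The assertion follows. □

## 5. An obstruction in rank at least three

This section shows that the restriction $p<6$ cannot be removed by any choice of outer function. Near suitable points, a change of order $\varepsilon^{p/2}$ in $(x,y)$ adds a rank-one matrix of order $\varepsilon$ to $\phi_p$. Three such moves, in slightly different directions, combine to shift a large eigenvalue by $2\varepsilon^3$. The argument resembles the classical use of commutators of flows to produce a new direction of motion.

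**Proposition 5.1.** *Let $\varrho\ge3$ and $p>3$, and let $\theta:\mathbb V\to\mathbb R$ be any function. Suppose that $\psi=\theta\circ\phi_p$ is locally Lipschitz and that*

$$\psi(\xi+h)+\psi(\xi-h)-2\psi(\xi)=o(\|h\|^{6/p})\quad(h\to0),\tag{15}$$

*uniformly for $\xi$ in bounded subsets of $\mathbb V\times\mathbb V$. Then $\psi$ is not a merit function.*

*In particular, a merit function $\theta\circ\phi_p$ cannot be smooth if $p\ge6$, and it cannot be locally Lipschitz if $p>6$. If $3<p<6$, it cannot have a locally Hölder gradient with exponent greater than $6/p-1$.*

*Proof.* Each regularity property in the second paragraph implies the hypotheses of the first, so we prove only the first. By restriction, we may take $\mathbb V=\mathbb S^3$. Since $t^2=o(t^{6/p})$ as $t\downarrow0$, the hypotheses give

$$\psi(\xi_+)+\psi(\xi_-)=2\psi(\xi)+o(t^{6/p})\quad\text{whenever }\xi_\pm=\xi\pm th+O(t^2),\tag{16}$$

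uniformly for bounded $\xi$ and $h$.

*Step 1. Regularity of $\theta$.* If all eigenvalues of $v$ exceed $-a$, then $\theta(v)=\psi(aI,f_a^{-1}(v))$ by (14). The inner map is $C^2$ by Lemma 2.2(c). So $\theta$ is locally Lipschitz, and (16) also holds with $\theta$ in place of $\psi$.

*Step 2. A rank-one move.* Fix $a>0$, put $a_0=(2^{1/p}-2)a$, and let $\varepsilon>0$ be small. Suppose that, in some orthonormal basis $b_1,b_2,b_3$ of $\mathbb R^3$,

$$v=\begin{bmatrix}a_0&0&0\\0&A&m\\0&m&B\end{bmatrix},\qquad|m|\le A\le2,\quad|m|\le B\le4\varepsilon.\tag{17}$$

We claim that, uniformly over all such bases, all such $v$, and all $\Delta\in[\varepsilon,2\varepsilon]$,

$$\theta(v+\Delta b_3b_3^T)=\theta(v)+o(\varepsilon^3).\tag{18}$$

The function $s\mapsto(s^p+|m|^p)^{1/p}+s$ maps $[0,\infty)$ onto $[|m|,\infty)$. Let $A_0$ and $B_0$ be the preimages of $A$ and $B$. In the same basis, set
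$$x=\begin{bmatrix}a&0&0\\0&-A_0&0\\0&0&-B_0\end{bmatrix},\qquad y=\begin{bmatrix}a&0&0\\0&0&-m\\0&-m&0\end{bmatrix}.$$
Then $|y|=\operatorname{diag}(a,|m|,|m|)$, the matrix $z$ is diagonal, and $\phi_p(x,y)=v$. The last diagonal entry of $z$ is $\sigma=(B_0^p+|m|^p)^{1/p}\le4\varepsilon$.

Choose a small $t>0$ with
$$\sigma^p+(2a^p-\sigma^p)\sin^2t=(\sigma+\Delta)^p.$$
Since $\varepsilon^p\le(\sigma+\Delta)^p-\sigma^p\le(6\varepsilon)^p$, the number $t^2$ is comparable to $\varepsilon^p$. Let $R_t$ be the rotation by $t$ in the plane of $b_1$ and $b_3$, and put
$$x_\pm=R_{\pm t}\,x\,R_{\pm t}^T,\qquad y_\pm=R_{\mp t}\,y\,R_{\mp t}^T.$$
The vector $b_2$ is an eigenvector of $w_\pm=|x_\pm|^p+|y_\pm|^p$, with the same eigenvalue as for $w$. On the plane of $b_1$ and $b_3$, the matrix of $w_\pm$ is
$$\begin{bmatrix}2a^p+O(t^2)&\pm\omega\\\pm\omega&(\sigma+\Delta)^p\end{bmatrix},\qquad\omega=(|m|^p-B_0^p)\sin t\cos t=O(t^3).$$
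The gap between the diagonal entries is bounded away from zero. So the eigenvectors differ from $b_1,b_3$ by $O(t^3)$, and the eigenvalues differ from the diagonal entries by $O(t^6)$. The smaller entry is comparable to $t^2$, so its relative change is $O(t^4)$. Therefore
$$\sqrt[p]{w_\pm}=z+\Delta b_3b_3^T+O(t^2).$$

Also $(x_\pm,y_\pm)=(x,y)\pm t(h_1,h_2)+O(t^2)$ with $h_1,h_2$ bounded. Hence
$$\phi_p(x_\pm,y_\pm)=v+\Delta b_3b_3^T\mp t(h_1+h_2)+O(t^2).$$
By (16) for $\psi$, the sum $\psi(x_+,y_+)+\psi(x_-,y_-)$ equals $2\theta(v)+o(t^{6/p})$. By (16) for $\theta$, it also equals $2\theta(v+\Delta b_3b_3^T)+o(t^{6/p})$. As $t^{6/p}$ is comparable to $\varepsilon^3$, this proves (18).

*Step 3. Combining three moves.* Fix $\lambda_0\in(0,1)$. For $\lambda\in[\lambda_0,1]$ put $v_\lambda=\operatorname{diag}(a_0,\lambda,2\varepsilon)$ in the standard basis, and let $N_s=(0,s,1)^T(0,s,1)$. Consider the moves
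$$v_\lambda\ \to\ v_\lambda+\varepsilon N_\varepsilon\ \to\ v_\lambda+\varepsilon N_\varepsilon+\varepsilon N_{-\varepsilon},\qquad v_\lambda\ \to\ v_\lambda+2\varepsilon N_0.$$
For the move in the direction $N_s$, use the basis
$$b_1=(1,0,0)^T,\qquad b_2=\frac{(0,1,-s)^T}{\sqrt{1+s^2}},\qquad b_3=\frac{(0,s,1)^T}{\sqrt{1+s^2}}.$$
The starting matrix then has $A=\lambda+O(\varepsilon^2)$, $m=\lambda s+O(\varepsilon^2)$, and $B=2\varepsilon+O(\varepsilon^2)$ or $B=3\varepsilon+O(\varepsilon^2)$. The step $\Delta$ is $\varepsilon(1+\varepsilon^2)$ or $2\varepsilon$. So (17) holds for small $\varepsilon$, and (18) applies to each move. Comparing the two endpoints gives
$$\theta(\operatorname{diag}(a_0,\lambda+2\varepsilon^3,4\varepsilon))-\theta(\operatorname{diag}(a_0,\lambda,4\varepsilon))=o(\varepsilon^3),$$
uniformly in $\lambda\in[\lambda_0,1]$.

Let $\varepsilon\to0$ through values for which $(1-\lambda_0)/(2\varepsilon^3)$ is an integer, and sum these differences from $\lambda_0$ to $1$. By continuity,
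$$\theta(\operatorname{diag}(a_0,1,0))=\theta(\operatorname{diag}(a_0,\lambda_0,0)).$$
Letting $\lambda_0\to0$ and $a\to0$ yields $\theta(E)=\theta(0)$ for $E=\operatorname{diag}(0,1,0)$. Since $\phi_p(-E/2,0)=E$, we have $\psi(-E/2,0)=\psi(0,0)$, although $-E/2\notin\mathcal K$. So $\psi$ is not a merit function. □

Propositions 4.1, 4.2 and 5.1 together give the main result.

**Theorem 5.1.** *Let $p>1$ and let $g$ be a gauge. The merit function $\psi_p^g$ is smooth on $\mathbb V\times\mathbb V$ iff all of the following hold:*

**(a)** *$g\in C^1(\mathbb R)$;*

**(b)** *$\varrho=1$, or $g'(t)=o(|t|^\kappa)$ as $t\to0$;*

**(c)** *$\varrho\le2$, or $p<6$.*

*In particular, for $r>1$, the function $\psi_{p,r}$ is smooth iff $p<2r$ when $\varrho=2$, and iff $p<\min\{2r,6\}$ when $\varrho\ge3$.*

*Remark 5.1.* Let $\varrho\ge3$. A smooth merit function $\theta\circ\phi_p$ exists iff $p<6$, and $\psi_{p,3}$ is then one. A locally Lipschitz one exists iff $p\le6$. Indeed, (13) and Lemma 3.1(a) bound $\nabla\psi_{6,3}$ on bounded subsets of $\Omega$, so Lemma 2.3 applies.

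*Remark 5.2.* For $\varrho\ge3$ and $6\le p<2r$, the function $\psi_{p,r}$ is differentiable everywhere by Proposition 3.1, but it is not smooth. For $\varrho=2$ the two properties of $\psi_{p,r}$ coincide.

## 6. Hölder continuity of $\nabla\psi_{p,r}$

We now determine how regular the gradient is. Two lemmas are needed, the first of which is a standard approximation argument. Dots denote derivatives along a line in $\mathbb V\times\mathbb V$ traversed with unit speed.

**Lemma 6.1.** *Let $p/2<s\le p$. Let $\psi$ and $\psi^\mu$ $(0<\mu\le1)$ be functions on a Euclidean space, with each $\psi^\mu$ smooth. Suppose that on every ball $|\psi-\psi^\mu|\lesssim\mu^s$ and $\nabla\psi^\mu$ has Lipschitz constant $O(\mu^{s-p})$. Then $\psi$ is smooth, and $\nabla\psi$ is locally Hölder with exponent $2s/p-1$.*

*Proof.* Taylor's formula for $\psi^\mu-\psi^{\mu/2}$ with step $\mu^{p/2}$ gives $\|\nabla\psi^\mu-\nabla\psi^{\mu/2}\|\lesssim\mu^{s-p/2}$. Summing over $\mu,\mu/2,\dots$ shows that $\psi$ is smooth and that $\|\nabla\psi-\nabla\psi^\mu\|\lesssim\mu^{s-p/2}$. At two points a distance $\delta\le1$ apart, the gradients of $\psi$ thus differ by $O(\mu^{s-p/2}+\delta\mu^{s-p})$. Take $\mu=\delta^{2/p}$. □

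If $g$ is $C^2$, put $u=g'(\phi)$ and $H=Dg'(\phi)$. Wherever $\phi$ is $C^2$, the function $\psi=\operatorname{tr}g(\phi)$ satisfies

$$\ddot\psi=\langle u,\ddot\phi\rangle+\langle H\dot\phi,\dot\phi\rangle.\tag{19}$$

**Lemma 6.2.** *Let $\varrho\le2$ and $s\ge p\ge2$. Let $g\in C^2(\mathbb R)$ satisfy $g(0)=g'(0)=0$ and $|g''(t)|\le|t|^{s-2}$. Then $\nabla\psi_p^g$ is Lipschitz on each ball, with a constant independent of $g$. If $s>p$, then $\psi_p^g$ is $C^2$.*

*Proof.* We may assume that $\mathbb V$ is simple. The function $\psi=\psi_p^g$ is smooth by Proposition 4.1, and it is $C^2$ on $\Omega$. By Lemma 2.3, the first assertion follows once we show

$$\|\nabla^2\psi\|\le Cz_1^{s-2}\quad\text{on }\Omega,\tag{20}$$

with $C$ independent of $g$. The hypotheses are invariant under $g\mapsto\lambda^{-s}g(\lambda\,\cdot)$ for $\lambda>0$, so we may take $z_1=1$. Then $u$ and $H$ are bounded independently of $g$. If $z_n\ge\frac12$, the point lies in a fixed compact subset of $\Omega$, and (20) follows from (19).

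Otherwise $n=2$ and $\varepsilon=z_2<\frac12$. Write $\phi=v+z_2c_2$ with $v=z_1c_1-x-y$. As in Lemma 4.1, $v$ and $c_2$ are $C^2$ with bounded derivatives, even at points where $z_2=0$. Differentiating $c_2^2=c_2$ shows that $\dot c_2\in\mathbb V_{12}$. So (19) and (10) give

$$\ddot\psi=\langle u,\ddot v\rangle+\langle H\dot v,\dot v\rangle+R,\tag{21}$$

where
$$|R|\lesssim\varepsilon+\frac{k^2}{\varepsilon}|\langle u,c_2\rangle|+k\|u_{12}\|+k^2|\langle Hc_2,c_2\rangle|+k\|Hc_2\|.$$
We have $|g'(t)|\le|t|^{s-1}$, and $\|u_{12}\|^2\le2\langle u^2,c_2\rangle$ by (4). Lemma 2.2(b) and the third estimate in (10) therefore yield
$$\begin{aligned}|\langle u,c_2\rangle|&\lesssim\varepsilon^{s-1}+\varepsilon^2/k^2,&\qquad\|u_{12}\|&\lesssim\varepsilon^{s-1}+\varepsilon/k,\\|\langle Hc_2,c_2\rangle|&\lesssim\varepsilon^{s-2}+\varepsilon^2/k^2,&\|Hc_2\|&\lesssim\varepsilon^{s-2}+\varepsilon/k.\end{aligned}$$
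Since $k\le k^2\le\varepsilon^{2-p}$, we get $|R|\lesssim\varepsilon+\varepsilon^{s-p}$. This proves (20).

Now let $s>p$. Undoing the scaling gives $|R|\lesssim z_1^{s-2}(\varepsilon+\varepsilon^{s-p})$ with $\varepsilon=z_2/z_1$. So $R\to0$ at every nonzero point outside $\Omega$, while the other two terms of (21) are continuous there. At the origin the Hessian tends to $0$ by (20). Lemma 2.3, applied to $\nabla\psi$, shows that $\psi$ is $C^2$. □

**Proposition 6.1.** *Let $p\ge2$, $r\ge2$ and $\varrho\ge2$. Put $s=\min\{p,r\}$ if $\varrho=2$, and $s=\min\{p,r,3\}$ if $\varrho\ge3$. If $p<2s$, then $\nabla\psi_{p,r}$ is locally Hölder with exponent $2s/p-1$, and with no larger exponent in $(0,1]$.*

*Proof.* Let $g(t)=|t|^r/r$.

*Case 1: $\varrho=2$.* If $r\ge p$, apply Lemma 6.2 with exponent $r$ to $g/(r-1)$. If $r<p$, choose a $C^\infty$ function $\chi$ with $0\le\chi\le1$, $\chi=0$ on $[-\frac12,\frac12]$, and $\chi=1$ outside $[-1,1]$. Then $g_\mu(t)=g(t)\chi(t/\mu)$ satisfies, on all of $\mathbb R$,
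$$|g-g_\mu|\le\mu^r,\qquad|g_\mu''(t)|\lesssim\mu^{r-p}|t|^{p-2}.$$
By Lemma 6.2 with exponent $p$, the functions $\psi^\mu=\psi_p^{g_\mu}$ satisfy the hypotheses of Lemma 6.1 with $s=r$.

*Case 2: $\varrho\ge3$.* Take $\mu>0$ in (7), and let $\psi^\mu=\operatorname{tr}g(\phi)$. This function is $C^2$ everywhere, and $z_i\ge\mu$ for all $i$. Since $2\le s\le\min\{r,3\}$, Lemma 3.1(a) gives

$$\langle|u|,c_i\rangle\lesssim z_i^{s-1},\qquad\langle|\phi|^{r-2},c_i\rangle\lesssim z_i^{s-2}.\tag{22}$$

As $s\le p$, it follows that
$$|\partial_\mu\psi^\mu|=\mu^{p-1}|\langle u,z^{1-p}\rangle|\lesssim\mu^{p-1}\sum_iz_i^{s-p}\lesssim\mu^{s-1}.$$
Hence $|\psi^\mu-\psi_{p,r}|\lesssim\mu^s$.

Next, $\dot w=D_x\dot x+D_y\dot y$ and $\ddot w=O(1)$. Lemma 3.1(b) and self-adjointness give $\|\dot w_{ij}\|\lesssim m_{ij}^{p/2}$. So $\|\dot z_{ij}\|\lesssim m_{ij}^{1-p/2}$ by (11). By Lemma 2.2(d),
$$\ddot\phi=\ddot z=T_z\ddot w-N,\qquad N\in\mathcal K,\qquad\langle N,c_i\rangle\lesssim z_i^{1-p}.$$
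Lemma 2.1 and (22) now yield
$$|\langle u,\ddot\phi\rangle|\lesssim\sum_{i\le j}m_{ij}^{s-1}m_{ij}^{1-p}+\sum_iz_i^{s-1}z_i^{1-p}\lesssim\mu^{s-p}.$$
By Lemma 2.2(b), (4), (5) and (22),
$$|\langle H\dot\phi,\dot\phi\rangle|\lesssim\langle|\phi|^{r-2},\dot\phi^2\rangle\lesssim1+\sum_{i\le j}m_{ij}^{2-p}m_{ij}^{s-2}\lesssim\mu^{s-p}.$$
Thus $\|\nabla^2\psi^\mu\|\lesssim\mu^{s-p}$ by (19), and Lemma 6.1 applies.

*Optimality.* There is nothing to prove if $s=p$. If $\varrho\ge3$ and $s=3<p$, use Proposition 5.1. In the remaining case $s=r<p$. Along the curve $(0,t)$ in (9), the function $\psi_{p,r}$ is even in $t$ and equals

$$\text{const}+(r^{-1}+o(1))(2t^2)^{r/p}+O(t^2).\tag{23}$$

A Hölder exponent $\gamma$ would make this $\text{const}+O(|t|^{1+\gamma})$. Hence $\gamma\le2r/p-1$. □

**Proposition 6.2.** *Let $p>1$ and $r>1$.*

**(a)** *If $\varrho=2$, then $\psi_{p,r}$ has a locally Lipschitz gradient iff $2\le p\le r$, and it is $C^2$ iff $2\le p<r$.*

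**(b)** *If $\varrho\ge3$, then $\psi_{p,r}$ has a locally Lipschitz gradient iff $2\le p\le\min\{r,3\}$.*

*Proof.* Sufficiency follows from Proposition 6.1 and Lemma 6.2.

Suppose that the gradient is locally Lipschitz. For a primitive idempotent $c$ and $t$ near $0$, we have $\psi_{p,r}(-c,tc)>0$ and
$$|t|^p=\big[(r\psi_{p,r}(-c,tc))^{1/r}-1+t\big]^p-1.$$
So $|t|^p$ has a Lipschitz derivative near $0$, which forces $p\ge2$. Expansion (23) is valid for all $p,r>1$ and forces $r\ge p$. If $\varrho\ge3$, Proposition 5.1 forces $p\le3$.

It remains to show that $\psi_{p,p}$ is not $C^2$. In (9), at $t=0$ and for small $s\ne0$, the second derivative with respect to $t$ is $g'(\alpha)\partial_t^2\alpha+g'(\beta)\partial_t^2\beta$. The first term has a limit as $s\to0$. In the second term,
$$g'(\beta)=\operatorname{sign}(\beta)|\beta|^{p-1},\qquad\beta=2^{1/p}|s|-2s,\qquad\partial_t^2\beta\sim2^{1+1/p}p^{-1}|s|^{1-p}.$$
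So that term has a negative limit as $s\downarrow0$ and a positive limit as $s\uparrow0$. □

*Remark 6.1.* By equivalence of norms, $\psi_{p,r}$ lies between two positive multiples of $\psi_p^{r/2}$. Every coerciveness result for $\psi_p(F(\cdot),G(\cdot))$ therefore carries over to $\psi_{p,r}$ under the same assumptions.

## 7. Conclusions

We characterized the gauges $g$ for which $\operatorname{tr}g(\phi_p)$ is smooth, for all $p>1$ and all symmetric cones. Over products of SOCs, every $\phi_p$ generates a smooth merit function, and even a $C^2$ one when $p\ge2$. If an irreducible factor has rank at least three, a smooth merit function $\theta\circ\phi_p$ exists exactly for $p<6$. For such cones and $3<p<6$, the gradient of $\psi_{p,3}$ has local Hölder exponent $6/p-1$, the best possible among all these merit functions. We have not studied the stationary points of $\psi_{p,r}(F(\cdot),G(\cdot))$ or the numerical effect of $r$.
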